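\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimality of Sample Splitting for Selected Risk Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the observations that select a model update also serve to evaluate it?
We prove that in the worst case they cannot. Suppose that a selector uses all
$n$ observations and is as good as the minimax selector trained on $m$ of them.
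There are finite selection problems in which no method estimates the risk
change of any such selector more accurately than a holdout of $n-m$
observations. This holds up to an arbitrarily small error, at every split ratio
and confidence level, for Gaussian and for zero--one losses. Up to a universal
factor, the same conclusion holds in finite samples for a convex problem with an
unrestricted mean, generated by rank-one matrix updates. We also determine how
much a certificate of level $\alpha$ adds to the minimax excess risk $R_n$. Over
Gaussian linear problems with convex update spaces, the largest addition is
asymptotically $\{3R_n\log(1/\alpha)/n\}^{1/3}$, including the constant.
Progressive validation, with weights read from the learning curve, attains it.
\end{abstract}

\section{Introduction}

Can the observations that select a model update also serve to evaluate it?
Let $Z_1,\ldots,Z_n$ be independent with law $P$. For an update $v$ in a set
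$\D$, let $\delta_v(z)$ be the loss of the updated model minus the loss of the
current model, so that $P\delta_v$ is the change in population risk. One wants
to choose $\widehat v$ from the data so that $P\delta_{\widehat v}$ is small,
and to report a short interval for $P\delta_{\widehat v}$.

The classical solution selects on $m$ observations and evaluates on the other
$n-m$. It appears wasteful, because each observation does only one of the two
jobs. Song~\cite{song} avoids the split by constructing confidence fields that
are centered at the full-sample mean and cover all updates at once. Selective
inference, cross-validation and PAC-Bayes certificates have the same aim.

We ask what the best such method can achieve. The selector and the interval may
be designed together, so the selector can be made stable or randomized in order
to be easy to evaluate. Only marginal coverage is required. Measure a procedure
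by two sample sizes. Let $n_{\rm sel}$ be the size at which the minimax excess
risk equals the worst-case excess risk of its selector. Let $n_{\rm eval}$ be
the size of a fresh test sample that gives an interval as short as its interval.
Splitting achieves $n_{\rm sel}+n_{\rm eval}=n$, and perfect reuse would achieve
$2n$. Our first theorem gives problems in which every procedure obeys
\begin{equation}\label{eq:conservation}
 n_{\rm sel}+n_{\rm eval}\le\{1+o(1)\}\,n .
\end{equation}

\subsection*{Contributions}

Theorem~\ref{thm:exact} is the precise form of \eqref{eq:conservation}. It
concerns the choice of the largest of finitely many Gaussian means within a
constructed model. Corollary~\ref{cor:binary} gives the version for zero--one
losses.

Theorem~\ref{thm:rankone} shows that the obstruction persists without any
restriction on the mean, and when updates can be averaged. For rank-one updates
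of order $d+1$, a selector that loses at most a fraction $\varepsilon$ of the
data has $n_{\rm eval}\le C\varepsilon n$, for $\varepsilon$ down to order
$d^{-1/3}$. In particular, the risk change of a minimax selector cannot be
estimated to better than order $d^{1/6}/\sqrt n$. The risk change of each fixed
update can be estimated to order $1/\sqrt n$.

Theorem~\ref{thm:price} treats the criterion that matters when an upper endpoint
is used to certify an improvement: the distance from that endpoint to the best
available risk change. Its minimax value can exceed the minimax excess risk by a
cube-root term. We identify the worst-case size of this term over convex update
spaces with its exact constant, and give a procedure that attains it.

\subsection*{Related work}

Table~\ref{tab:related} places these results among the closest earlier ones.

\begin{table}[htbp]
\centering\small
\caption{Evaluation of a decision selected from the same sample.}
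\label{tab:related}
\smallskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.31\textwidth}
>{\raggedright\arraybackslash}p{.19\textwidth}
>{\raggedright\arraybackslash}p{.43\textwidth}@{}}
\toprule
Result & Selector & Conclusion\\
\midrule
Simultaneous bounds \cite{berk,song} & arbitrary & coverage for every selector\\
Holdout and progressive validation \cite{kearns,bkl,ccg} & constructed &
upper bounds\\
Data carving \cite{fst,kl} & given in advance & improvement on splitting, and
its limits, under conditional coverage\\
Loss estimation in sparse regression \cite{caiguo} & rate optimal &
lower bounds on rates\\
Theorems \ref{thm:exact}, \ref{thm:rankone} and \ref{thm:price} &
optimized jointly with the interval & matching lower bounds for the trade-off,
under marginal coverage\\
\bottomrule
\end{tabular}
\end{table}

Cox~\cite{cox} compared splitting with a simultaneous procedure for the largest
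of several normal means. Fithian, Sun and Taylor~\cite{fst} showed that splitting
is typically inadmissible, since the selection sample retains information about
the selected parameter. Randomized selection \cite{ry} and procedures for
inference on a winner \cite{akm,zf} also recover such information. Kivaranovic
and Leeb~\cite{kl} showed that the length of the splitting interval is a tight
upper bound for the length of certain conditional intervals. That result fixes
the selector and the form of the interval. It leaves open whether another
selector, with a marginally valid interval, does better.

Foong et al.~\cite{foong} asked whether PAC-Bayes certificates can beat test-set
bounds, and studied the limits of a standard family of such certificates. Luo
and Barber~\cite{lb} proved limits for black-box evaluation of a given
algorithm. Cai and Guo~\cite{caiguo} proved lower bounds for estimating the loss
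of rate-optimal estimators in sparse regression. Work on adaptive data analysis
\cite{bassily,ad} concerns many rounds of queries from an adversarial analyst.
Here there is one selection, and the selector cooperates with the evaluator. We
know of no earlier lower bound that matches the trade-off achieved by splitting
when the selector is also optimized.

Our upper bounds use established ideas. Kearns~\cite{kearns} obtained a
cube-root rule for the split ratio by optimizing an upper bound. Progressive
validation is due to Blum, Kalai and Langford~\cite{bkl}, and its use with
averaged iterates to Cesa-Bianchi, Conconi and Gentile~\cite{ccg}. The rank-one
lower bounds exploit the phase transition of Baik, Ben Arous and
P\'ech\'e~\cite{bbp,peche}, but use no asymptotic result about it. Their one
external input is the description of the eigenvalues of Hermitian Brownian
motion \cite{dyson,grabiner}.

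\section{Certificates from Held-Out Observations}\label{sec:upper}

\subsection{Excess risk and certified excess risk}

Let $\mathcal P$ be a family of laws. All procedures are measurable and may use
independent randomization. The \emph{worst-case excess risk} of a selector
$\widehat v$ is
\[
 \sup_{P\in\mathcal P}\E\Bigl\{P\delta_{\widehat v}-\inf_{v\in\D}P\delta_v\Bigr\},
\]
and $R_n$ is its infimum over selectors based on $n$ observations. Throughout,
$\alpha\in(0,1)$,
\[
 L:=\log(1/\alpha),\qquad z:=\sqrt{2L+1},
\]
$\Phi$ is the standard normal distribution function, and $\overline\Phi=1-\Phi$.

\begin{definition}[Certified selector]
A pair $(\widehat v,\widehat U)$ is a \emph{certified selector of level $\alpha$}
if $\Pr\{P\delta_{\widehat v}>\widehat U\}\le\alpha$ for every $P\in\mathcal P$.
Its \emph{certified excess risk} is
\[
 \sup_{P\in\mathcal P}
 \E\Bigl\{\max(\widehat U,P\delta_{\widehat v})-\inf_{v\in\D}P\delta_v\Bigr\}.
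\]
The infimum over certified selectors is $C_{n,\alpha}$. We call
$C_{n,\alpha}-R_n\ge0$ the \emph{price of a certificate}.
\end{definition}

The maximum prevents a false certificate from earning more than the true
improvement. Any simultaneous upper confidence field, evaluated at any selected
update, is a certified selector. The lower bounds below therefore apply to all
confidence fields.

\subsection{Holdout and weighted progressive validation}

Assume that a known $\sigma>0$ satisfies
\begin{equation}\label{eq:subg}
 P\exp\{\lambda(\delta_v-P\delta_v)\}\le e^{\lambda^2\sigma^2/2},
 \qquad \lambda\in\mathbb R,\ v\in\D,\ P\in\mathcal P .
\end{equation}
No smoothness of the loss is needed. For $1\le k<n$, let $v_k$ be a selector
based on $Z_1,\ldots,Z_k$ whose worst-case excess risk is at most $r_k$. For a
probability vector $\pi=(\pi_1,\ldots,\pi_{n-1})$, put
\begin{equation}\label{eq:certificate}
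 \widehat U:=\sum_{k=1}^{n-1}\pi_k\delta_{v_k}(Z_{k+1})+\sigma\|\pi\|_2\sqrt{2L}.
\end{equation}

\begin{proposition}[Certificates from a learning curve]\label{prop:upper}
Assume \eqref{eq:subg}.
\begin{enumerate}
\item[(a)] For $1\le m<n$, a holdout gives
$C_{n,\alpha}\le r_m+\sigma z/\sqrt{n-m}$.
\item[(b)] Suppose that $\D$ and $v\mapsto P\delta_v$ are convex, and let $c$
satisfy
\begin{equation}\label{eq:water}
 \sum_{k=1}^{n-1}(c-r_k)_+^2\ge\sigma^2z^2 .
\end{equation}
Then $C_{n,\alpha}\le c$. This bound is achieved by \eqref{eq:certificate} with
$\pi_k\propto(c-r_k)_+$ and $\widehat v=\sum_k\pi_kv_k$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian linear problems}\label{subsec:gaussian}

A \emph{Gaussian linear problem} consists of a compact subset $\D$ of the unit
ball of a Euclidean space and a set $\Theta$ of means that is closed under
multiplication by positive scalars. The observations and increments are
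\[
 Z_i\sim N(\mu,I),\quad\mu\in\Theta,\qquad \delta_v(Z)=-\langle Z,v\rangle .
\]
This is the linear setting of \cite{song} with Gaussian features and known
covariance. Condition \eqref{eq:subg} holds with $\sigma=1$.

The statistic $Y=n^{-1/2}\sum_iZ_i\sim N(\sqrt n\mu,I)$ is sufficient, and
$\sqrt n\,\Theta=\Theta$. The problem with $n$ observations is therefore the
problem with one observation, with all risks and widths divided by $\sqrt n$.
We write
\[
 R_n=R/\sqrt n,\qquad C_{n,\alpha}=C_\alpha/\sqrt n .
\]

\begin{corollary}[Cube-root upper bounds]\label{cor:upper}
Every Gaussian linear problem satisfies $C_\alpha\le(R^{2/3}+z^{2/3})^{3/2}$.
If $\D$ is convex, then also
\[
 C_\alpha\le R+\bigl(\tfrac32z^2R\bigr)^{1/3}+\bigl(\tfrac32z^2\bigr)^{1/2}.
\]
\end{corollary}

Both results are proved in Section~\ref{supp:upper}.

\section{Lower Bounds for Intervals after Selection}\label{sec:lower}

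\subsection{Exact optimality for finite update spaces}

Let $\D=\{e_1,\ldots,e_p\}$ be the standard basis, so that the task is to choose
a coordinate with large mean. Apply a minimax selector to $m$ observations, and
let $\widehat\Delta$ be the mean increment of the selected update on the other
$n-m$. This procedure has worst-case excess risk $R_m$, and
\[
 \Pr\{|\widehat\Delta-P\delta_{\widehat v}|>w\}=2\overline\Phi(w\sqrt{n-m}),
 \qquad w>0 .
\]
In the worst case this pair of guarantees cannot be improved.

\begin{theorem}[Exact optimality of the holdout]\label{thm:exact}
For every $\eta\in(0,1)$ there is a Gaussian linear problem with
$\D=\{e_1,\ldots,e_p\}$ that has the following property for all integers
$\eta n\le m\le n$. Let $\widehat v$ be any selector based on all $n$
observations whose worst-case excess risk is at most $R_m$. Let
$\widehat\Delta$ be any statistic. Then, for every $w>0$,
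\begin{equation}\label{eq:exact}
 \sup_{\mu\in\Theta}\Pr\{|\widehat\Delta-P\delta_{\widehat v}|>w\}
 \ge2\overline\Phi\bigl(w\sqrt{n-m+\eta n}\bigr)-\eta .
\end{equation}
\end{theorem}

The theorem also restricts intervals of random length. If an interval has
coverage $1-\alpha$ and its half-width exceeds $w$ with probability at most
$\beta$, then its midpoint errs by more than $w$ with probability at most
$\alpha+\beta$.

The proof draws the means in a block of coordinates from a prior whose
log-density has second derivative $t\in(0,1)$. With a suitable block size, a
fraction just above $t$ of the sample suffices to find a nearly best coordinate
of the block. The curvature of the prior also cancels a fraction $t$ of the
curvature of the likelihood. Every coordinate then has posterior precision
$1-t$, whichever rule selects it. A family of such blocks traces out the whole
learning curve.

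\begin{corollary}[Zero--one losses]\label{cor:binary}
Let $Z=(Z^{(1)},\ldots,Z^{(p)})\in\{0,1\}^p$ list the losses of $p$ updates, and
let $\delta_i(Z)=Z^{(i)}-1/2$. For every $\eta\in(0,1)$ there are $p$ and, for all
large $n$, a family $\mathcal P$ of product laws with the following property. If
$\eta n\le m\le n$ and $\widehat v$ has worst-case excess risk at most $R_m$,
then every statistic $\widehat\Delta$ and every $w>0$ satisfy
\[
 \sup_{P\in\mathcal P}\Pr\{|\widehat\Delta-P\delta_{\widehat v}|>w\}
 \ge2\overline\Phi\bigl(2w\sqrt{n-m+\eta n}\bigr)-\eta .
\]
\end{corollary}

The factor $2$ inside $\overline\Phi$ reflects the standard deviation $1/2$ of a
balanced zero--one loss. The proofs are in Section~\ref{supp:finite}.

\subsection{Rank-one updates with an unrestricted mean}

Theorem~\ref{thm:exact} uses a constructed model and does not allow updates to be
averaged. The next problem has neither feature. Let $d\ge1$, and give the
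Hermitian matrices of order $d+1$ the inner product $\tr(AB)$. The
\emph{rank-one problem} is the Gaussian linear problem in which $\Theta$ is the
whole space and
\[
 \D=\operatorname{conv}\{uu^*:\|u\|=1\}=\{V\succeq0:\tr V=1\}.
\]
Empirical risk minimization selects the projection onto the top eigenvector of
the sample mean.

\begin{theorem}[Optimality of the holdout for rank-one updates]\label{thm:rankone}
Consider the rank-one problem.
\begin{enumerate}
\item[(a)] Empirical risk minimization on $m$ observations has worst-case excess
risk at most $\sqrt{d/m}$, and $\sqrt d-19d^{1/6}\le R\le\sqrt d$.
\item[(b)] There are universal constants $c_0,C_0>0$ with the following property.
Let $\alpha\le1/20$ and $\varepsilon\in(0,1)$ satisfy $d\varepsilon^3\ge C_0L$.
Suppose that $\widehat v$ has worst-case excess risk at most
$\sqrt{d/\{(1-\varepsilon)n\}}$, and that
$\Pr\{|\widehat\Delta-P\delta_{\widehat v}|>w\}\le\alpha$ for every $\mu$. Then
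\begin{equation}\label{eq:rankone}
 w\ge c_0\sqrt{\frac{\log(1/\alpha)}{\varepsilon n}} .
\end{equation}
\end{enumerate}
\end{theorem}

By part (a), a holdout of $\varepsilon n$ observations meets the hypotheses of
part (b) with $w=\{2\log(2/\alpha)/(\varepsilon n)\}^{1/2}$. Thus
\eqref{eq:rankone} is sharp up to a universal factor. When $d>C_0L$, the smallest
admissible $\varepsilon$ shows that every minimax selector, and also empirical
risk minimization, requires $w\ge c\,d^{1/6}L^{1/3}/\sqrt n$ for a universal
$c>0$.

The proof, in Section~\ref{supp:rankone}, rests on two exact facts. First, the
expected top eigenvalue of Hermitian Brownian motion is concave in time, from any
starting point. This gives the sharp constant in part (a) for all means at once.
Second, for a random rank-one mean, shrinking its component along the top
\emph{sample} eigenvector has an explicit likelihood ratio.

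\section{The Price of a Certificate}\label{sec:price}

Let $\Pi(r,\alpha)$ be the supremum of $C_\alpha-R$ over all Gaussian linear
problems with convex $\D$ and $R\le r$.

\begin{theorem}[Sharp cube-root law]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] As $L\to\infty$ and $L/r^2\to0$,
\[
 \Pi(r,\alpha)=\{1+o(1)\}\,(3rL)^{1/3}.
\]
\item[(b)] In the rank-one problem, as $L\to\infty$ and $L/d\to0$,
\[
 (3/4)^{1/3}-o(1)\le\frac{C_\alpha-R}{(RL)^{1/3}}\le3^{1/3}+o(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{supp:price}. There is no condition on how slowly $L$
grows. Hence, for every sufficiently small fixed $\alpha$, the price in the
rank-one problem has exact order $d^{1/6}/\sqrt n$ as $d\to\infty$.

The constant in part (a) is attained by Proposition~\ref{prop:upper}(b). The
weights increase almost linearly over a final fraction of about
$2(3L/R^2)^{1/3}$ of the sample. The holdout bound in
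Corollary~\ref{cor:upper} gives a price that is larger by the factor
$(9/4)^{1/3}\approx1.31$.

A simultaneous band can lose much more. In the rank-one problem with $n=1$ and
$\alpha\le1/2$, the upper field $V\mapsto-\tr(YV)+q$ is valid only if
$q\ge\{2-o(1)\}\sqrt d$, by the semicircle law. At a positive rank-one mean with
eigenvalue $\rho$, inequality \eqref{eq:laplace} below shows that any certificate
read from this field has expected excess at least $q-d/\rho$. Letting
$\rho\to\infty$ shows that its certified excess risk is asymptotically at least
twice the optimal one.

All the lower bounds are worst-case statements, and reuse can help in particular
problems. The exact constants in Theorems~\ref{thm:exact} and
\ref{thm:price}(a) are attained on restricted sets of means. For an unrestricted
mean we determine the order, but not the exact constant.

\clearpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
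\numberwithin{equation}{section}

\section*{Guide to the Supplement}

\begin{center}\small
\begin{tabular}{@{}p{.34\textwidth}p{.60\textwidth}@{}}
\toprule
Result & Location and method\\
\midrule
Proposition~\ref{prop:upper}, Corollary~\ref{cor:upper} &
Section~\ref{supp:upper}: a martingale bound and the choice of weights.\\
Theorem~\ref{thm:exact}, Corollary~\ref{cor:binary} &
Section~\ref{supp:finite}: blocks with log-convex priors.\\
Theorem~\ref{thm:rankone} &
Section~\ref{supp:rankone}: change of amplitude, concavity and overlaps.\\
Theorem~\ref{thm:price} &
Section~\ref{supp:price}: an uncertifiable gain and a flat risk curve.\\
\bottomrule
\end{tabular}
\end{center}

In the Gaussian lower bounds we take $n=1$, as Section~\ref{subsec:gaussian}
permits, and write $Y$ for the observation. We use the \emph{gain}
$g=\langle\mu,\widehat v\rangle=-P\delta_{\widehat v}$, its estimate
$\widehat g=-\widehat\Delta$, and the claimed gain $\widehat\gamma=-\widehat U$.
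The certified excess is the optimal gain minus $\min(\widehat\gamma,g)$.

\section{Holdout and progressive validation}\label{supp:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $S=\sum_k\pi_kP\delta_{v_k}$. Successive conditioning in \eqref{eq:subg}
shows that $\sum_k\pi_k\delta_{v_k}(Z_{k+1})-S$ is centered and sub-Gaussian with
variance proxy $\sigma^2\|\pi\|_2^2$. Hence
\[
 \Pr\{S>\widehat U\}\le\alpha,\qquad
 \E(\widehat U-S)_+\le\{\E(\widehat U-S)^2\}^{1/2}\le\sigma z\|\pi\|_2 .
\]
Suppose that $P\delta_{\widehat v}\le S$. Then $(\widehat v,\widehat U)$ has level
$\alpha$, and $\max(\widehat U,P\delta_{\widehat v})\le S+(\widehat U-S)_+$. Its
certified excess risk is therefore at most
\begin{equation}\label{eq:weights}
 \sum_k\pi_kr_k+\sigma z\|\pi\|_2 .
\end{equation}
For (a), replace $v_k$ by $\widehat v=v_m$ for $m\le k<n$, and give these indices
equal weights. For (b), convexity gives $P\delta_{\widehat v}\le S$. With
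$a_k=(c-r_k)_+$ and $\pi=a/\|a\|_1$, the bound \eqref{eq:weights} equals
$c-\|a\|_2(\|a\|_2-\sigma z)/\|a\|_1$, which is at most $c$ by \eqref{eq:water}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Fix $r>R$ and take $r_k=r/\sqrt k$. Since $C_\alpha$ does not depend on $n$, we
may let $n\to\infty$. Part (a) of the proposition gives
\[
 C_\alpha\le\inf_{0<t<1}\Bigl(\frac r{\sqrt t}+\frac z{\sqrt{1-t}}\Bigr)
 =(r^{2/3}+z^{2/3})^{3/2}.
\]
In part (b) take $c=(r+y)/\sqrt n$. The left side of \eqref{eq:water} tends to
\[
 \int_0^1\Bigl(r+y-\frac r{\sqrt t}\Bigr)_+^2\dd t
 =\int_0^y\frac{2u^2}{r+u}\,\dd u\ge\frac{2y^3}{3(r+y)} .
\]
The equality follows by differentiating in $y$. The last expression exceeds $z^2$
if $y>(\frac32z^2r)^{1/3}+(\frac32z^2)^{1/2}$. Now let $r\downarrow R$.
\end{proof}

\section{Finite update spaces}\label{supp:finite}

The first lemma is the classical threshold for a single Gaussian spike; see
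\cite{ingster}.

\begin{lemma}[Single spike]\label{lem:spike}
Let $Y=ye_I+\xi$, where $I$ is uniform on $\{1,\ldots,M\}$ and $\xi$ is an
independent standard Gaussian vector. Put $a_M=\sqrt{2\log M}$.
\begin{enumerate}
\item[(a)] If $y>a_M$, then the largest coordinate of $Y$ has index other than $I$
with probability at most $2e^{-(y-a_M)^2/8}$.
\item[(b)] Fix $\theta<1$, and let $0\le y\le\theta a_M$ and $M\to\infty$. The
total variation distance between the laws of $Y$ and $\xi$ tends to zero.
Uniformly over randomized guesses $\widehat I$, also $\Pr\{\widehat I=I\}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare all coordinates with $(y+a_M)/2$. The error probability is at
most $Me^{-(y+a_M)^2/8}+e^{-(y-a_M)^2/8}$, and the first term is at most the
second.

For (b), let $\ell_i=e^{yY_i-y^2/2}\one\{Y_i\le y+\sqrt{a_M}\}$. Then
$\ell_i\le B:=e^{y^2/2+y\sqrt{a_M}}\le M^{\theta^2+o(1)}$. When $Y$ is pure noise,
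the $\ell_i$ are independent with mean $\Phi(\sqrt{a_M})$, and their average has
variance at most $B/M$. The likelihood ratio differs from this average by
$\overline\Phi(\sqrt{a_M})$ in $L^1$, so it tends to $1$ in $L^1$. The same
truncation gives $\Pr\{\widehat I=I\}\le\overline\Phi(\sqrt{a_M})+B/M$.
\end{proof}

\begin{lemma}[Truncated normal laws]\label{lem:truncated}
Let $\nu$ be $N(a,1/\lambda)$ conditioned on $[0,B]$, and let $0<2H\le B$. Every
interval $\mathcal I$ of half-width $w$ satisfies
\[
 \nu(\mathcal I\cap[H,B-H])\le2\Phi(w\sqrt\lambda)-1+e^{-\lambda H^2/8}.
\]
\end{lemma}

\begin{proof}
If $a\in[H/2,B-H/2]$, the conditioning removes mass at most $e^{-\lambda H^2/8}$,
and so changes no probability by more than this amount. If $a<H/2$, the density
at any $x\in[H,B]$ is at most $e^{-\lambda H^2/8}$ times the density at $x-H/2$.
Hence $\nu([H,B])\le e^{-\lambda H^2/8}$. The case $a>B-H/2$ is symmetric.
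\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $q\in(1,2)$ with $q^{-14}\ge1-\eta$. Then choose an integer $J$ so that
$c:=q^{J+1}$ satisfies $q^7/(c\sqrt\eta)\le\eta/2$. Put $\kappa=(q-1)^2/4$. The
remaining parameter $K$ will be large. All $o(\cdot)$ and $O(\cdot)$ terms refer
to $K\to\infty$, and are uniform in the procedure, in $w$ and in
$t:=m/n\in[\eta,1]$.

\medskip\noindent\emph{Step 1: the model.}
Draw a mean vector $\mu$ from the following prior, whose parts are independent.
\begin{itemize}
\item One \emph{reference coordinate} has mean $-K$.
\item A \emph{spike block} has $\lceil e^{q^2c^2K^2/2}\rceil$ coordinates. One of
them, chosen uniformly, has mean $cK$. The others have mean zero.
\item For $1\le j\le J$, put $s_j=q^{-j}$ and $B_j=(c-q^j)K$. \emph{Block $j$} has
$M_j=\lceil e^{s_j^2(B_j^2-\kappa^2K^2)/2}\rceil$ coordinates with means
$B_j-y_i$. The $y_i$ are independent with density $e^{s_j^2y^2/2}/N_j$ on
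$[0,B_j]$, where $N_j$ is the normalizing constant.
\end{itemize}
Note that $2\kappa K<B_j<cK$. Call $\mu$ \emph{regular} if every block $j$
satisfies
\begin{equation}\label{eq:regular}
 \kappa K/2\le\min_iy_i\le2\kappa K,\qquad \sum_ie^{-s_j^2y_i^2/2}\le1/K .
\end{equation}
Since $N_j=e^{s_j^2B_j^2/2+o(K^2)}$, we have
$M_j/N_j=e^{-s_j^2\kappa^2K^2/2+o(K^2)}$. The expected number of $y_i$ below
$\kappa K/2$ therefore tends to zero. The number below $2\kappa K$ is binomial
with mean tending to infinity. The sum in \eqref{eq:regular} has expectation
$M_jB_j/N_j$, which is exponentially small. Hence $\mu$ is regular with
probability $1-o(1)$.

Let $\Theta_1$ be the set of regular vectors, and let
$\Theta=\{\rho\mu:\rho>0,\ \mu\in\Theta_1\}$. The optimal gain at $\rho\mu$ is
$\rho cK$.

\medskip\noindent\emph{Step 2: $R\le q^6K$ for large $K$.}
Write $Y=\rho\mu+\xi$, and let $\widehat\rho$ be the reference coordinate of $Y$
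divided by $-K$. If $\widehat\rho\ge q^3$, use the spike block. Otherwise use the
smallest $j$ with $\widehat\rho\ge q^2s_j$, or block $J$ if there is no such $j$.
Select the largest coordinate of $Y$ in the block used. The choice of block is
independent of the noise within the blocks.

The excess is always at most $\rho cK$, so we may assume $\rho\ge1/c$. The event
$\widehat\rho/\rho\notin[1/q,q]$ has probability at most
$2e^{-\rho^2K^2(1-1/q)^2/2}$. It contributes $o(1)$ to the excess risk, uniformly
in $\rho\ge1/c$. Outside this event there are three cases.

If the spike block is used, then $\rho\ge q^2$. By Lemma~\ref{lem:spike}(a), the
expected excess is $o(1)$, uniformly in such $\rho$. If no $j$ qualifies, then
$\rho\le q^3s_J$, and the excess is at most $q^4K$.

In the remaining case block $j$ is used and $qs_j\le\rho\le q^5s_j\le q^4$. By
\eqref{eq:regular}, with probability at least $1-1/K$ we have $\xi_i\le s_jy_i$
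throughout the block. Let $i^*$ minimize $y_i$, and let $\hat\imath$ be the
selected index. On that event,
\[
 -(\rho-s_j)y_{\hat\imath}\ge-\rho y_{\hat\imath}+\xi_{\hat\imath}
 \ge-\rho y_{i^*}+\xi_{i^*}\ge-2\rho\kappa K-|\xi_{i^*}| .
\]
Since $\rho/(\rho-s_j)\le q/(q-1)$, it follows that
\[
 \E\,\rho y_{\hat\imath}\le\frac{2q^5\kappa K}{q-1}+O(1)
 =\tfrac12q^5(q-1)K+O(1).
\]
The excess equals $\rho q^jK+\rho y_{\hat\imath}$, and $\rho q^j\le q^5$. This
proves $R\le q^6K$ for large $K$.

\medskip\noindent\emph{Step 3: the lower bound.}
Take $\rho=1$ and draw $\mu$ from the prior of Step~1. Let the selector have
excess risk at most $q^6K/\sqrt t$ on $\Theta_1$. By Step~2, this covers every
selector in the theorem. The excess never exceeds $(c+1)K$, so under the prior
\begin{equation}\label{eq:priorexcess}
 \E(cK-g)\le K\{q^6/\sqrt t+o(1)\}.
\end{equation}
By Lemma~\ref{lem:spike}(b), the spike is selected with probability $o(1)$.
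Define $u=q^j$ if the selected coordinate lies in block $j$, and $u=1$ otherwise.
Unless the spike is selected, $cK-g\ge Ku$. With $H=\sqrt K$, inequality
\eqref{eq:priorexcess} and Markov's inequality give, for large $K$,
\begin{equation}\label{eq:ubounds}
 \E u\le q^7/\sqrt t,\qquad \Pr\{g<H\}\le q^7/(c\sqrt t)\le\eta/2 .
\end{equation}

Let $\mathcal G$ be the event that the selected coordinate lies in some block $j$
and $H\le g\le B_j-H$. For large $K$, this event can fail only if $g<H$, or the
spike is selected, or $\mu$ is not regular. Thus
$\Pr(\mathcal G^c)\le\eta/2+o(1)$.

Condition on $Y$ and on the randomization. This fixes the selected coordinate $i$
and the estimate $\widehat g$. If $i$ lies in block $j$, independence of the prior
coordinates shows that $g$ has conditional density proportional to
\[
 \exp\{s_j^2(B_j-x)^2/2-(Y_i-x)^2/2\},\qquad 0\le x\le B_j .
\]
This is a truncated normal density with precision $1-s_j^2=1-u^{-2}$.
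Lemma~\ref{lem:truncated} gives
\[
 \Pr\{|\widehat g-g|\le w,\ \mathcal G\}\le\E F(u)+o(1),\qquad
 F(u):=2\Phi\bigl(w\sqrt{1-u^{-2}}\bigr)-1 .
\]
The function $F$ is increasing and concave on $[1,\infty)$, as a composition of
such functions. By Jensen's inequality and \eqref{eq:ubounds},
\[
 \E F(u)\le2\Phi\bigl(w\sqrt{1-tq^{-14}}\bigr)-1
 \le2\Phi\bigl(w\sqrt{1-t+\eta}\bigr)-1 .
\]
Since the prior gives $\Theta_1$ probability $1-o(1)$, we conclude that
\begin{equation}\label{eq:finalexact}
 \sup_{\mu\in\Theta_1}\Pr\{|\widehat g-g|>w\}
 \ge2\overline\Phi\bigl(w\sqrt{1-t+\eta}\bigr)-\eta/2-o(1).
\end{equation}
Fix $K$ so large that the last term is at most $\eta/4$. Replacing $w$ by
$w\sqrt n$ gives \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Use the bounded set $\Theta_1$ above. Step~3 remains valid if the bound on the
excess risk is increased by $1$, and we fix $K$ large enough for this version.
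Let the coordinates of $Z$ be independent with means $1/2-\mu_i/(2\sqrt n)$, where
$\mu\in\Theta_1$. Then $P\delta_i=-\mu_i/(2\sqrt n)$.

For $k$ observations, let $S_i$ count the ones in coordinate $i$, and let the
$U_i$ be independent and uniform on $(-1,1)$. The vector with coordinates
$(k-2S_i+U_i)/\sqrt k$ determines the sufficient statistic $(S_i)$. By the local
limit theorem for binomial laws, its total variation distance from
$N(\sqrt{k/n}\,\mu,I)$ tends to zero as $n\to\infty$, uniformly in
$\mu\in\Theta_1$ and $\eta n\le k\le n$.

With $k=m$, the selector of Step~2 therefore gives
$2\sqrt nR_m\le q^6K/\sqrt t+1/2$ for large $n$. With $k=n$, any procedure in the
corollary yields a Gaussian procedure whose excess risk on $\Theta_1$ is at most
$q^6K/\sqrt t+1$, and whose error probabilities differ by at most $\eta/4$. Apply
\eqref{eq:finalexact} with $2w\sqrt n$ in place of $w$.
\end{proof}

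\section{Rank-one updates}\label{supp:rankone}

Let $G$ be a Hermitian matrix of order $d+1$ with density proportional to
$e^{-\tr G^2/2}$. Let $\lambda_0>\cdots>\lambda_d$ be the eigenvalues of the
observation $Y$, and let $u_0,\ldots,u_d$ be a measurable choice of orthonormal
eigenvectors. Write $V$ for the selected update and $V_{jj}=u_j^*Vu_j$. These
numbers are nonnegative and sum to one.

\subsection{Change of amplitude}

Let $Y=\phi\phi^*+G$, where $\phi$ is uniform on the sphere $\|\phi\|^2=\rho$ in
$\mathbb C^{d+1}$. Write $u_j^*\phi=\sqrt{x_j}\,\omega_j$ with $|\omega_j|=1$, and
put
\[
 T=x_1+\cdots+x_d,\qquad
 \phi_\perp=\sum_{j\ge1}\sqrt{x_j}\,\omega_ju_j,\qquad
 \Psi(\rho)=\rho^2/2+d\log\rho .
\]
Let $Q_\rho$ be the joint law of $(Y,x_1,\ldots,x_d,\omega_0,\ldots,\omega_d)$ and
the independent randomization, and let $\E_\rho$ be its expectation. The
coordinate $x_0=\rho-T$ is deliberately omitted. For $r\ge T$, define
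\[
 \phi_r=\sqrt{r-T}\,\omega_0u_0+\phi_\perp,\qquad g_r=\phi_r^*V\phi_r .
\]
Under $Q_r$, the variable $g_r$ is the gain of the selector, and the optimal gain
is $r$.

\begin{lemma}[Change of amplitude]\label{lem:shift}
For $0<h<\rho$,
\begin{equation}\label{eq:shift}
 \one\{T\le\rho-h\}\,\dd Q_\rho=\Lambda\,\dd Q_{\rho-h},\qquad
 \Lambda:=\exp\{h\lambda_0-\Psi(\rho)+\Psi(\rho-h)\}.
\end{equation}
Consequently, for all $r,h>0$,
\begin{equation}\label{eq:laplace}
 \E_re^{h\lambda_0}\le e^{\Psi(r+h)-\Psi(r)},\qquad \E_r\lambda_0\le r+d/r .
\end{equation}
\end{lemma}

\begin{proof}
Consider the reference law under which $Y$ is distributed as $G$ and is
independent of $\phi$. Given $Y$, the vector $(x_1,\ldots,x_d)$ then has density
$d!\,\rho^{-d}$ on the simplex $\{T\le\rho\}$, and the phases are uniform and
independent of each other and of this vector. The true law has density
$\exp(\sum_j\lambda_jx_j-\rho^2/2)$ with respect to the reference law. Hence
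$Q_\rho$ has density
\begin{equation}\label{eq:density}
 d!\,\exp\Bigl\{\rho\lambda_0-\Psi(\rho)-\sum_{j\ge1}(\lambda_0-\lambda_j)x_j\Bigr\}
 \one\{T\le\rho\}
\end{equation}
with respect to a product measure that does not depend on $\rho$. This gives
\eqref{eq:shift}. Integrating \eqref{eq:shift} with $\rho=r+h$ gives the first
inequality in \eqref{eq:laplace}. Jensen's inequality and $h\downarrow0$ give the
second.
\end{proof}

Formula \eqref{eq:density} also shows that, under $Q_\rho$, each phase $\omega_j$
is uniform and independent of all the other coordinates.

\subsection{Excess risk of the top eigenvector}

We use the following result \cite{dyson,grabiner}. Let
$\Delta(x)=\prod_{i<j}(x_i-x_j)$, a harmonic polynomial. The ordered eigenvalues
of standard Hermitian Brownian motion, started at a matrix with simple spectrum,
form the Doob transform by $\Delta$ of Brownian motion killed on leaving the
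chamber $\{x_0>\cdots>x_d\}$. In particular, they form a Brownian motion with
drift $\nabla\log\Delta$.

\begin{lemma}[Concavity and excess risk]\label{lem:erm}
For every Hermitian $A$, the function $f(t)=\E\lambda_{\max}(A+\sqrt tG)$ is
concave on $[0,\infty)$. If $Y=A+G$, then
\[
 \lambda_{\max}(A)-\E u_0^*Au_0\le\sqrt d .
\]
If $A=\phi\phi^*$ with $\|\phi\|^2=r$, the left side is also at most
$\min(r,d/r)$.
\end{lemma}

\begin{proof}
Suppose first that $A$ has simple spectrum $a$. Let $\beta_s$ be Brownian motion
started at $a$, and let $\zeta$ be its exit time from the chamber. The quoted
result gives
\[
 f(t)-f(0)=\frac1{\Delta(a)}\int_0^t
 \E\{\partial_0\Delta(\beta_s);\,\zeta>s\}\,\dd s .
\]
The polynomial $\partial_0\Delta$ is harmonic. It is nonnegative on the closed
chamber, because it equals $\Delta(x)\sum_{j\ge1}(x_0-x_j)^{-1}$ in the interior.
By optional stopping, the integrand equals
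\[
 \partial_0\Delta(a)-\E\{\partial_0\Delta(\beta_\zeta);\,\zeta\le s\},
\]
which is nonincreasing in $s$. So $f$ is concave. Continuity in $A$ removes the
assumption of simple spectrum.

The top eigenvalue of $Y$ is almost surely simple, so dominated convergence gives
$2f'(1)=\E u_0^*Gu_0$. Concavity gives $f'(1)\le f(1)-f(0)$. Therefore
\[
 \lambda_{\max}(A)-\E u_0^*Au_0=f(0)-f(1)+2f'(1)\le f'(1).
\]
Adding a positive semidefinite matrix cannot decrease the top eigenvalue. Thus
\eqref{eq:laplace} yields
$2f'(1)\le\E\lambda_{\max}(G)\le\E_{\sqrt d}\lambda_0\le2\sqrt d$. For
$A=\phi\phi^*$, unitary invariance and \eqref{eq:laplace} give
$f'(1)\le f(1)-f(0)\le d/r$. The bound $r$ holds because $A\succeq0$.
\end{proof}

\subsection{Overlaps}

For $\rho>\sqrt d$, put
\[
 \bar\rho=d/\rho,\qquad b=\rho-\bar\rho,\qquad \tau=(\sqrt d/b)^{1/2},
 \qquad x_0=\rho-T .
\]
Each $b>0$ corresponds to exactly one $\rho$, and $b/2\le\rho-\sqrt d\le b$.

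\begin{lemma}[Only the top eigenvector carries gain]\label{lem:overlap}
For every selector $V$,
\[
 \E_\rho|x_0-b|\le6\tau,\qquad
 \E_\rho\,\phi_\perp^*V\phi_\perp\le12\tau,\qquad
 \E_\rho g_\rho\le b\,\E_\rho V_{00}+18\tau .
\]
\end{lemma}

\begin{proof}
Let $0<y<\bar\rho$, and put $h=b+y$ and $r=\rho-h=\bar\rho-y$. The law of
$\lambda_0$ is stochastically increasing in the amplitude. Hence
Lemma~\ref{lem:shift} gives
\begin{align*}
 Q_\rho\{x_0\ge b+y\}
 &=e^{\Psi(r)-\Psi(\rho)}\,\E_re^{h\lambda_0}
 \le e^{\Psi(r)-\Psi(\rho)}\,\E_{r+y/4}e^{h\lambda_0}\\
 &\le\exp\int_0^{y/4}\{\Psi'(\rho+s)-\Psi'(r+s)\}\,\dd s .
\end{align*}
The integrand is $h[1-d/\{(\rho+s)(r+s)\}]$. For $0\le s\le y/4$,
\[
 (\rho+s)(r+s)\le(\rho+y/4)(\bar\rho-3y/4)\le d-y\rho/2 .
\]
So the integrand is at most $-by/(2\sqrt d)$, and
$Q_\rho\{x_0\ge b+y\}\le e^{-y^2/(8\tau^2)}$. For $y\ge\bar\rho$ the probability
is zero. It follows that $\E_\rho(x_0-b)_+\le\sqrt{2\pi}\,\tau$.
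Lemma~\ref{lem:erm} gives $\E_\rho x_0\ge b$, and hence
$\E_\rho|x_0-b|\le2\sqrt{2\pi}\,\tau\le6\tau$.

Fix $j\ge1$, and condition on $Y$ and on the $x_i$ with $i\notin\{0,j\}$. Then
$x_0+x_j$ is fixed. By \eqref{eq:density}, $x_j$ has a nonincreasing density on
$[0,\infty)$, which is a mixture of uniform densities on intervals $[0,y]$. Such a
uniform variable has mean $y/2$, and its mean distance from any point is at least
$y/4$. Consequently,
\[
 \E_\rho(x_j\mid Y)\le2\,\E_\rho(|x_0-b|\mid Y),\qquad j\ge1 .
\]
Averaging over the phases gives
$\E_\rho\phi_\perp^*V\phi_\perp=\E_\rho\sum_{j\ge1}V_{jj}x_j\le12\tau$. It also
gives $\E_\rho g_\rho=\E_\rho V_{00}x_0+\E_\rho\phi_\perp^*V\phi_\perp$, which
implies the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rankone}}

\begin{proof}[Proof of (a)]
The upper bounds follow from Lemma~\ref{lem:erm} and scaling. For the lower bound
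take $b=d^{1/6}$, so that $\tau=d^{1/6}$. By Lemma~\ref{lem:overlap}, every
selector has expected excess at least $\rho-b-18\tau\ge\sqrt d-19d^{1/6}$ under
$Q_\rho$.
\end{proof}

\begin{proof}[Proof of (b)]
Choose
\[
 \rho=\sqrt d\,(1-\varepsilon)^{-10},\qquad
 \varepsilon'=\frac b\rho=1-(1-\varepsilon)^{20}\in[\varepsilon,20\varepsilon],
 \qquad h=\sqrt{\frac L{20\varepsilon'}} .
\]
Then $b\ge\varepsilon\sqrt d$. The assumption $d\varepsilon^3\ge C_0L$ makes both
$\tau/b$ and $h/b$ at most $C_0^{-1/2}$. Take $C_0$ so large that $h\le b/2$ and
$\tau/b\le1/2400$. By Lemma~\ref{lem:overlap} and Markov's inequality,
\[
 p_0:=Q_\rho\{x_0<h\}\le12\tau/b\le0.005 .
\]

\emph{The selector must use the top eigenvector.}
The function $k\mapsto1-(1-\varepsilon)^k$ is concave and vanishes at zero. The
assumed bound on the excess risk therefore gives
\[
 \E_\rho g_\rho\ge\rho\{1-(1-\varepsilon)^{19/2}\}
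 \ge\tfrac{19}{40}\rho\varepsilon'=0.475\,b .
\]
By Lemma~\ref{lem:overlap}, $\E_\rho V_{00}\ge0.46$.

\emph{The interval must cover two gains.}
By \eqref{eq:shift} and \eqref{eq:laplace}, $\E_{\rho-h}\Lambda=1-p_0$ and
\[
 \E_{\rho-h}\Lambda^2\le\E_\rho\Lambda
 \le e^{\Psi(\rho+h)-2\Psi(\rho)+\Psi(\rho-h)}
 =e^{h^2}\Bigl(1-\frac{h^2}{\rho^2}\Bigr)^d\le e^{h^2\varepsilon'}=e^{L/20}.
\]
The bound $e^{h^2\varepsilon'}$ is the second moment of the likelihood ratio for a
shift $h$ observed on a holdout fraction $\varepsilon'$. Let
\[
 \mathcal A=\{T\le\rho-h,\ |\widehat g-g_{\rho-h}|>w\}.
\]
Coverage gives $Q_{\rho-h}(\mathcal A)\le\alpha$. Apply \eqref{eq:shift}, and then
the Cauchy--Schwarz inequality to $\Lambda-\E_{\rho-h}\Lambda$, to obtain
\[
 Q_\rho(\mathcal A)\le\alpha+\{\alpha(e^{L/20}-1+2p_0)\}^{1/2}\le0.143 .
\]
Here we used $\alpha^{19/20}-\alpha\le0.0081$ for $\alpha\le1/20$. The event
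\[
 \mathcal B=\mathcal A\cup\{x_0<h\}\cup\{|\widehat g-g_\rho|>w\}
\]
thus has $Q_\rho(\mathcal B)\le0.2$. Outside $\mathcal B$,
\[
 2w\ge g_\rho-g_{\rho-h}
 =hV_{00}+2\bigl(\sqrt{x_0}-\sqrt{x_0-h}\bigr)
 \operatorname{Re}(\bar\omega_0u_0^*V\phi_\perp).
\]
Given all coordinates except $\omega_0$, the real part is nonnegative with
probability at least $1/2$. When it is nonnegative and $\mathcal B$ does not
occur, $V_{00}\le2w/h$. Therefore
\[
 0.23\le\tfrac12\E_\rho V_{00}\le2w/h+0.2 .
\]
Hence $w\ge0.015h\ge(0.015/20)\sqrt{L/\varepsilon}$, which is \eqref{eq:rankone}
for $n=1$.
\end{proof}

\section{The cube-root law}\label{supp:price}

The next lemma removes almost all of the top component. It shows that a gain of
order $(\sqrt dL)^{1/3}$ can be achieved and yet cannot be certified.

\begin{lemma}[An uncertifiable gain]\label{lem:uncertifiable}
Fix $\eta\in(0,1)$, and let $L\to\infty$ and $L/d\to0$. Define $\rho$ and $h$ by
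\[
 b^3=6(1-\eta)\sqrt d\,L,\qquad h=(1-\eta)b .
\]
Uniformly over procedures $(V,\widehat\gamma)$ with
$Q_{\rho-h}\{\widehat\gamma>g_{\rho-h}\}\le2\alpha$,
\[
 \E_\rho\min(\widehat\gamma_+,g_\rho)\le\{2\eta+o(1)\}\,b .
\]
\end{lemma}

\begin{proof}
We have $b=o(\sqrt d)$, $\bar\rho\sim\sqrt d$ and
$\tau/b=\{6(1-\eta)L\}^{-1/2}$. Since
$\Psi'(\rho)-\Psi'(r)=(\rho-r)(r-\bar\rho)/r$,
\[
 \log\Lambda=h\{\lambda_0-\Psi'(\rho)\}
 +\int_{\rho-h}^\rho\frac{(\rho-r)(r-\bar\rho)}r\,\dd r .
\]
The integral is at most $b^3/(6\bar\rho)=\{1-\eta+o(1)\}L$. For
$\rho\le r\le\rho+b$,
\[
 \Psi''(r)=1-d/r^2\le2(r-\sqrt d)/\sqrt d\le4/\tau^2 .
\]
Eventually $\tau\le b$, so \eqref{eq:laplace} gives
$\E_\rho e^{\tau\{\lambda_0-\Psi'(\rho)\}}\le e^2$. Therefore
\[
 Q_\rho\bigl[h\{\lambda_0-\Psi'(\rho)\}>\eta L/2\bigr]
 \le e^{2-\eta L\tau/(2b)}\longrightarrow0 .
\]
It follows that $\Lambda\le e^{(1-\eta/3)L}$ with $Q_\rho$-probability $1-o(1)$.
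Let
\[
 \mathcal B=\{x_0<h\}\cup\{x_0\ge h,\ \widehat\gamma>g_{\rho-h}\}.
\]
By Lemma~\ref{lem:overlap} and \eqref{eq:shift},
\[
 Q_\rho(\mathcal B)\le\frac{6\tau}{\eta b}+2\alpha e^{(1-\eta/3)L}+o(1)=o(1).
\]

For every $r\ge T$ we have $0\le g_r\le2(r-T)+2\phi_\perp^*V\phi_\perp$. Use this
with $r=\rho$ on $\mathcal B$, and with $r=\rho-h$ outside $\mathcal B$. It gives
\[
 \min(\widehat\gamma_+,g_\rho)
 \le2(x_0-h)_++2h\one_{\mathcal B}+2\phi_\perp^*V\phi_\perp .
\]
By Lemma~\ref{lem:overlap}, the right side has expectation at most
$2\eta b+36\tau+o(b)$, and $\tau=o(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Both upper bounds follow from Corollary~\ref{cor:upper}; in part (b) we also use
$R\sim\sqrt d$ from Theorem~\ref{thm:rankone}(a).

\medskip\noindent\emph{Lower bound in (b).}
Lemma~\ref{lem:uncertifiable} gives $C_\alpha\ge\rho-\{2\eta+o(1)\}b$. Since
$R\le\sqrt d\le\rho-b/2$,
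\[
 C_\alpha-R\ge\{\tfrac12-2\eta-o(1)\}\{6(1-\eta)\sqrt d\,L\}^{1/3}.
\]
Let $\eta\downarrow0$.

\medskip\noindent\emph{Lower bound in (a).}
Fix $\eta\in(0,1/2)$, put $d=\lfloor(1-\eta)r^2/4\rfloor$, and define $\rho,b,h$
as in Lemma~\ref{lem:uncertifiable}. Then $b\to\infty$. We add a second block
that makes the excess risk nearly constant in the amplitude just above $\sqrt d$.
For an integer $M\ge2$, let $\beta=(\rho+1)/a_M$ and define
\[
 \D'=\D\times\beta\operatorname{conv}\{e_1,\ldots,e_M\},\qquad
 \Theta'=\bigl\{(\phi\phi^*,\ \|\phi\|^2e_i/\beta):\phi\ne0,\ 1\le i\le M\bigr\}.
\]
The set $\D'$ is convex, and $\Theta'$ is closed under positive scaling. Write
$R'$ and $C'_\alpha$ for the minimax values of this problem. We let $M\to\infty$
with all other parameters fixed, and write $o_M(1)$ for the resulting errors.

At amplitude $s=\|\phi\|^2$ the optimal gain is $2s$. By Lemma~\ref{lem:erm},
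empirical risk minimization has expected excess at most $\min(s,d/s)+s\,p_M(s)$,
where $p_M(s)$ is the probability that it misses the spike in the second block.
Lemma~\ref{lem:spike}(a) gives $\sup_{s\ge\rho+2}s\,p_M(s)=o_M(1)$. The function
$s+\min(s,d/s)$ is increasing. Hence, for large $M$,
\begin{equation}\label{eq:paddedR}
 R'\le\rho+\bar\rho+2=\sqrt{4d+b^2}+2 .
\end{equation}
The right side is eventually at most $r$.

Now let $((V,\beta\widehat p),\widehat\gamma)$ be a certified selector of level
$\alpha$ for the enlarged problem. At each amplitude $s\in\{\rho-h,\rho\}$, draw
$\phi$ and the index $I$ uniformly and independently. The total gain is
$g_s+s\widehat p_I$. The probability vector $\widehat p$ defines a randomized
guess of $I$, and $s/\beta\le a_M\rho/(\rho+1)$. Lemma~\ref{lem:spike}(b)
therefore gives $\E\widehat p_I=o_M(1)$, and so
\[
 \Pr\{\widehat\gamma-1>g_s\}\le\alpha+o_M(1).
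\]

Replace the second block of the observation by pure noise. By
Lemma~\ref{lem:spike}(b), this changes the joint law of $(\phi,V,\widehat\gamma)$
by $o_M(1)$ in total variation at both amplitudes. The pair
$(V,\widehat\gamma-1)$ thereby becomes a randomized procedure for the first block
alone. For large $M$ it satisfies the hypothesis of
Lemma~\ref{lem:uncertifiable}. At amplitude $\rho$,
\[
 \min(\widehat\gamma,\ g_\rho+\rho\widehat p_I)
 \le\min\{(\widehat\gamma-1)_+,\ g_\rho\}+1+\rho\widehat p_I .
\]
The first term on the right lies in $[0,\rho]$, so the replacement changes its
expectation by $o_M(1)$. All these errors are uniform in the procedure. For large
$M$, Lemma~\ref{lem:uncertifiable} thus gives
$C'_\alpha\ge2\rho-\{2\eta+o(1)\}b$. Together with \eqref{eq:paddedR},
\[
 C'_\alpha-R'\ge\{1-2\eta-o(1)\}\,b,\qquad
 b^3\sim3(1-\eta)^{3/2}rL .
\]

Finally, divide $\D'$ by $\sqrt{1+\beta^2}$, so that it lies in the unit ball.
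This divides $R'$ and $C'_\alpha$ by a factor $1+o_M(1)$ that is at least one.
Letting $\eta\downarrow0$ proves $\Pi(r,\alpha)\ge\{1-o(1)\}(3rL)^{1/3}$.
\end{proof}

\end{document}
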